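\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newcommand{\out}{\mathrm{out}}
\newcommand{\ti}{^{(i)}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ph}{\operatorname{ph}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ep}{\mathrm{e}_p}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Latent Algorithmic Structure Without an Algorithm:\\ What Fourier Extraction Recovers from Memorizing ReLU MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU MLP that has only memorized part of the addition table modulo $p$ becomes an accurate adder when each neuron is replaced by ideal waves of matching frequency and phase. This has been read as evidence that the algorithm is in place before grokking. We prove the phenomenon and show that it does not imply this reading. For polynomially wide networks trained by gradient flow on cross-entropy, we compute the extracted model on every training set: it is a \textbf{vote of the training examples among $9p$ affine rules}. On modular addition, extraction becomes perfect before memorization begins. It is also perfect after memorization when only a $p^{-1+\varepsilon}$ fraction of the labels are correct. A network trained only to copy a token, which can never grok, yields $(1-o(1))(p-2)!$ different exact operation tables from the same weights. At width $O(p\log p)$, one gradient step from a zero output layer gives perfect training accuracy, zero validation accuracy, perfect extraction and an approximate phase-sum relation, with the input weights untouched.
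\end{abstract}

\section{Introduction}

A small network trained on modular addition can fit its training set long before it predicts anything else correctly \citep{power2022}. The solution it eventually finds is built from Fourier features whose phases satisfy $\phi_\out=\phi_a+\phi_b$ \citep{nanda2023,gromov2023,morwani2024}. A basic question about this delay, known as \emph{grokking}, is when the algorithm first exists inside the network.

\citet{swaroop2026} proposes that it exists at memorization. That work reads one frequency and three phases from each neuron of a ReLU MLP and rebuilds the neuron from square and cosine waves. At the checkpoint where training accuracy first reaches 99\%, this raises validation accuracy from 0\% to 85\%, although no neuron looks periodic. The effect survives label noise and disappears for random weights. \citet{liu2026} obtain near-perfect accuracy under 80\% label noise with a related filter, and \citet{zhang2026} recover the rule early by projecting a transformer's logits. All three conclude that the rule has been learned and is hidden by memorization.

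The closest caution is due to \citet[Appendix K.3]{janati2026}, who observe that Fourier filtering of the \emph{logits} of an explicit lookup table also gives perfect accuracy. That filter is linear and selects the Fourier modes of the task in advance. Extraction from weights is nonlinear and does not impose the phase-sum relation, so their observation leaves open why trained neurons satisfy it.

Existing theory addresses other parts of the picture. \citet{he2026} analyze phase alignment from small initialization, mainly for quadratic activations. \citet{wang2026} study truncated gradient dynamics and identify the role of label collisions within rows and columns in the initial decrease of the loss. \citet{kumar2026} prove, from constructed initializations, that a refitted readout can generalize before the network does. We know of no earlier theorem about extraction from the weights of a memorizing ReLU network.

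\textbf{Contribution.} We prove that gradient flow on a wide ReLU MLP memorizes noisy addition data, fails to generalize, and yields a perfect extracted model (Theorem~\ref{thm:main}). The explanation is a formula for the extracted logits that holds for every training set (Theorem~\ref{thm:vote}). The formula shows that the arithmetic comes from the extraction procedure, and we confirm this on a task that contains no arithmetic (Theorem~\ref{thm:copy}). Finally, we reproduce the clean-label observations at nearly linear width and find the limiting law of the phase error (Theorem~\ref{thm:narrow}). Our starting point is the standard kernel approximation of wide networks \citep{jacot2018,chizat2019}. The impossibility of grokking in Theorem~\ref{thm:copy} uses permutation equivariance, as in \citet{mohamadi2024}.

\section{Method}
\label{sec:method}

Let $p$ be a prime tending to infinity, and let $\sigma$ denote ReLU. The network has $N$ hidden neurons, no biases, and logits
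\[
L_c(a,b)=\sum_{i=1}^N W_\out\ti[c]\,\sigma\big(W_a\ti[a]+W_b\ti[b]\big),\qquad a,b,c\in\Z_p .
\]
A prediction is correct if the target has the strictly largest logit. A training set consists of $n$ distinct inputs $x_j=(a_j,b_j)$ with labels $y_j$. The loss is the cross-entropy summed over this set.

\textbf{Data.} In \emph{random addition data}, each input is included independently with a fixed probability $\rho\in(0,1)$. Independently with probability $\alpha$, its label $a+b$ is replaced by a uniformly random wrong class. The other inputs, with their true labels, form the validation set. We put $\theta=1-\alpha p/(p-1)$, so that $\theta=1$ means clean labels and $\theta=0$ means uniform labels.

\textbf{Training.} In the \emph{wide setting}, $p^9\le N\le p^D$ for a fixed $D$. The weights start as independent centered Gaussians with the usual fan-in variances: $1/(2p)$ for input weights and $1/N$ for output weights. Both layers follow the gradient flow $\dot W=-(p/N)\nabla\mathrm{Loss}$ up to time
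\[
T=(\log\log p)^2 .
\]
The factor $p/N$ only fixes the unit of time. Our results hold for every solution of the flow, with any values in $[0,1]$ used for $\sigma'(0)$.

\textbf{Extraction.} Write $\ep(x)=e^{2\pi\mathrm{i}x/p}$ and $\widehat W(k)=\sum_xW[x]\ep(-kx)$. For each neuron, let $\nu\in\{1,\dots,(p-1)/2\}$ maximize $|\widehat W_a(k)|$. Define $\phi_a$ by $\widehat W_a(\nu)=|\widehat W_a(\nu)|e^{-\mathrm{i}\phi_a}$, and define $\phi_b$ and $\phi_\out$ in the same way \emph{at the same frequency} $\nu$. Set
\[
A=\frac{2\pi\nu a}{p}-\phi_a,\qquad B=\frac{2\pi\nu b}{p}-\phi_b,\qquad h(a,b)=\sigma(\sign\cos A+\sign\cos B).
\]
The extracted model is the Sq$\to$Cos model of \citet{swaroop2026}, with logits
\[
\widetilde L_c(a,b)=\frac1{\sqrt N}\sum_{i=1}^N h\ti(a,b)\cos\Big(\frac{2\pi\nu\ti c}{p}-\phi_\out\ti\Big).
\]
The normalization does not affect its predictions.

\section{Results}

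Our first theorem follows the real and extracted models along one training run.

\begin{theorem}
\label{thm:main}
Fix $\rho\in(0,1)$ and $\varepsilon\in(0,1/4)$, and let $\alpha=\alpha(p)$ satisfy $\theta\ge p^{-1+\varepsilon}$. In the wide setting with random addition data, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] Up to time $T$, no input weight moves by more than $1/N$ times its initial standard deviation.
\item[(b)] Training accuracy is $o(1)$ throughout $[0,p^{-2/3}]$ and equals $1$ at time $T$.
\item[(c)] Validation accuracy is $o(1)$ throughout $[0,T]$. If $\alpha=0$, it is exactly $0$ throughout $[p^{-1/3},T]$.
\item[(d)] The extracted model is correct on all $p^2$ inputs throughout $[p^{-1+\varepsilon}/\theta,\,T]$.
\end{enumerate}
\end{theorem}

For any fixed $\alpha<1$, the first time of 99\% training accuracy therefore falls inside the interval in (d). At that checkpoint the network fails to generalize, its input weights are still the initial noise, and its extracted model is perfect. The extracted model was already perfect at time $p^{-0.9}$, when the network could not classify its own training set.

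\subsection{Noise}

Theorem~\ref{thm:main} allows all but about a $p^{-1+\varepsilon}$ fraction of the labels to be wrong. The exponent $-1$ cannot be improved. When $1-\alpha=1/p$, the law of the run is invariant under cyclic shifts of the classes, so the expected extracted accuracy is at most $1/p$.

Noise also makes the dynamics nonlinear. A wrong label can occur many times in one row of the table. At first these collisions outweigh an example's own label, and memorization occurs only after the softmax has damped them. We solve this stage in Appendix~\ref{apx:dynamics}. A row in which a class occurs $m$ times contributes $g_m(t)$ to that class's logit, up to a uniform error $p^{-1/2+o(1)}$, where the $g_m$ solve an explicit system of differential equations.

\section{Extracted Model}

Let $q_{jc}(t)$ be the softmax probability of class $c$ on example $j$. Define the accumulated residuals
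\[
\beta_{jc}(t)=\int_0^t\big(\one[c=y_j]-q_{jc}(t')\big)\,dt' .
\]
For $\lambda,\mu\in\{-1,0,1\}$ and $s\in\Z_p$, the \emph{vote} for the rule $c=\lambda a+\mu b+s$ is
\[
V_{\lambda\mu}(s)=\sum_{j=1}^n\beta_{j,\,\lambda a_j+\mu b_j+s}.
\]
Each example adds to the vote of every rule it satisfies and subtracts from the others.

\begin{theorem}
\label{thm:vote}
There are positive numbers, depending only on $p$,
\[
\gamma_{00}=O(1),\qquad \gamma_{10},\gamma_{01}=O\Big(\sqrt{\frac{\log p}{p}}\Big),\qquad \gamma_{11}=\Theta\Big(\frac{\sqrt{\log p}}{p}\Big),
\]
with the following property. In the wide setting, with probability $1-o(1)$ over the initialization, simultaneously for every training set, every $t\le T$ and all $a,b,c$,
\begin{equation}
\label{eq:vote}
\widetilde L_c(a,b)=\sum_{\lambda,\mu\in\{-1,0,1\}}\gamma_{|\lambda||\mu|}\,V_{\lambda\mu}(c-\lambda a-\mu b)+O\Big(\sqrt{\log p}+\frac{tn\log^2p}{p^2}\Big).
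\end{equation}
\end{theorem}

The extracted logit of a class is thus a weighted sum of the votes of the nine rules that predict it. Extraction acts as a second learning algorithm, whose hypothesis class has $9p$ members and contains addition. The network's role is to store the examples. At $t=0$ all votes vanish, which explains why a control with random weights does not reveal this.

\subsection{Theoretical Analysis}

Training adds a linear combination of a neuron's activations to its output weights. A random input vector contains a weak sinusoid at its dominant frequency, and the rest of the vector acts as noise that smooths the ReLU. The curvature of the smoothed ReLU multiplies the two input sinusoids. As a result, an example $(a',b',c')$ influences the query $(a,b,c)$ through
\[
\cos\frac{2\pi\nu(a-a')}{p}\,\cos\frac{2\pi\nu(b-b')}{p}\,\cos\frac{2\pi\nu(c-c')}{p}.
\]
Averaging over the uniformly random $\nu$ turns this product into a test of $c-c'=\pm(a-a')\pm(b-b')$. Full proofs are in Appendix~\ref{apx:theory}.

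\section{Ablations}

\subsection{Task dependence}

We now remove arithmetic from the task. Take $p$ tokens with no structure, and train on the $p$ examples $(s,s)\mapsto s$. We call this the \emph{copy task}. To apply a DFT, one must number the tokens. Given a bijection $\iota$ from the tokens to $\Z_p$, number both inputs by $\iota$ and the classes by $2\iota$. Addition in this numbering is the operation
\[
s\circ_\iota s'=\iota^{-1}\big((\iota(s)+\iota(s'))/2\big).
\]

\begin{theorem}
\label{thm:copy}
Consider the copy task.
\begin{enumerate}
\item[(a)] In the wide setting, with probability $1-o(1)$, the network at time $T$ fits its training set, and for a $1-o(1)$ fraction of all numberings $\iota$ its extracted model computes $\circ_\iota$ on all $p^2$ inputs. These numberings give $(1-o(1))(p-2)!$ distinct operations.
\item[(b)] Take any training procedure whose output law is invariant under renaming the tokens. For each fixed $\iota$, its expected accuracy for $\circ_\iota$ on the unseen inputs is at most $1/(p-2)$.
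\end{enumerate}
\end{theorem}

Part (b) covers gradient descent and AdamW from our initialization, with any weight decay, width and duration. A network can therefore have a perfect extracted model even though no such continuation of training will grok. Moreover, the operations in (a) are incompatible: two chosen independently and uniformly from all numberings agree on an unseen input with probability $1/(p-2)$.

\subsection{Model Parameters}

The effect does not require great width. For the next result we use a \emph{stratified split}, as \citet{swaroop2026} does. From each class $\{a+b=c\}$, independently, we choose $\lfloor\rho p\rfloor$ inputs uniformly at random. Labels are then corrupted as before.

\begin{theorem}
\label{thm:narrow}
Fix $\rho\in(0,1)$ and $\alpha\in[0,1)$, and use a stratified split. Initialize the input weights as in Section~\ref{sec:method} and the output weights at zero. Take one gradient descent step of any positive size, which leaves the input weights unchanged. There is an absolute constant $C$ such that the following hold.
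\begin{enumerate}
\item[(a)] For each neuron, $\phi_\out-\phi_a-\phi_b$ converges in law on the circle to $\arg(Z_1\overline{Z_2})$, where $(Z_1,Z_2)$ is a circular complex Gaussian pair with unit variances and correlation $\sqrt{3/\pi}$.
\item[(b)] If $N\ge C\log p$, then with probability $1-o(1)$ the extracted model is correct on all inputs.
\item[(c)] If $\alpha=0$ and $N\ge Cp\log p$, then with probability $1-o(1)$ the network has training accuracy $1$ and validation accuracy $0$.
\end{enumerate}
\end{theorem}

The law in (a) depends on neither $\rho$ nor $\alpha$, and its mean cosine is about $0.94$. A tight diagonal in a plot of $\phi_\out$ against $\phi_a+\phi_b$ can therefore come from neurons whose input weights are pure noise.

\subsection{Activation function dependence}

For tanh, \citet{swaroop2026} finds two diagonals separated by $\pi$. Their equal weight follows from a symmetry. With an odd activation, negating all parameters of one neuron preserves the network's function and any symmetric initialization law. It also commutes with gradient descent and AdamW. It adds $\pi$ to each of the three phases, and hence to $\phi_\out-\phi_a-\phi_b$ modulo $2\pi$. The law of the phase error is thus $\pi$-periodic at every step.

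\section{Discussion}

The reported observations at memorization have rigorous counterparts: vanishing validation accuracy, unstructured input weights, aligned phases, and accurate extraction under noise. All of them occur without feature learning. Extraction accuracy and phase alignment therefore cannot, by themselves, show that a network has acquired an algorithm which grokking later sharpens.

The theorems suggest two controls. One is to repeat the extraction after training only the output layer. The other is to repeat it on the copy task under several numberings. Evidence of an emerging circuit should be measured against these baselines.

\textbf{Limitations.} Our results are asymptotic in $p$, and we report no experiments. They concern gradient methods without weight decay, whereas the motivating experiments use AdamW. The width $p^9$ in Theorems~\ref{thm:main}--\ref{thm:copy} is not optimized, and Theorem~\ref{thm:narrow} requires a zero output layer. We do not analyze final checkpoints, where neurons become visibly periodic, and we do not claim that circuits never form early. Finally, \citet{swaroop2026} describes the phases as those of each vector's dominant component. This coincides with our definition when the three dominant frequencies agree. Our theorems concern reading all three phases at the frequency used in the reconstruction.

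\section{Conclusion}

We have determined what Fourier extraction computes from a wide ReLU MLP during memorization. It counts the support in the stored examples for a short list of affine rules. This accounts for its early success and its tolerance of noise. It also allows the same weights to yield a factorial number of operations that the network was never taught.

\appendix

\section{Theoretical Proofs}
\label{apx:theory}

We prove Theorem~\ref{thm:vote} first and then Theorem~\ref{thm:main}. We use the standard inequalities of Hoeffding, Bernstein and McDiarmid, and Gaussian concentration for Lipschitz functions \citep{blm}.

\subsection{Framework and Definitions}

\textbf{Setup.} The positive constants $C$ and $c_0$ may depend on $\rho$ and $D$ and may change between lines. We write $\tO(z)$ for a quantity bounded in absolute value by $zp^{o(1)}$, with a deterministic $o(1)$ that is uniform in all indices and in $t\le T$. In particular $e^{CT^5}=\tO(1)$. Let $\ph(z)=z/|z|$, with $\ph(0)=1$, and let $P=(p-1)/2$.

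Rescale each neuron as $u=\sqrt p\,W_a$, $v=\sqrt p\,W_b$ and $w=NW_\out/\sqrt p$. This does not change the extraction. With $z(a,b)=u_a+v_b$, the network and the flow become
\begin{equation}
\label{eq:flow}
\begin{gathered}
L_c(x)=\frac1N\sum_iw\ti_c\sigma(z\ti(x)),\qquad \dot w_c=\sum_j\dot\beta_{jc}\,\sigma(z(x_j)),\\
\dot u_a=\frac{p^2}{N^2}\sum_{j:a_j=a}\langle w,\dot\beta_j\rangle\,\sigma'(z(x_j)),
\end{gathered}
\end{equation}
with a symmetric equation for $v$. We always have $\sum_c\beta_{jc}=0$ and $\|\dot\beta_j\|_1\le2$.

Initially the entries of $u$ and $v$ have variance $1/2$, and those of $w$ have variance $N/p$. Hence $\hat u(k)/\sqrt{p/2}$, $\hat v(k)/\sqrt{p/2}$ and $\hat w(k)/\sqrt N$, for $1\le k\le P$, start as independent standard complex Gaussians. Write $\sigma\ti(x)$ for the activation of neuron $i$ at time zero.

\textbf{Kernel.} Decomposing $\sigma(u_a+v_b)$ into its mean, its two additive parts and an orthogonal remainder gives
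\[
K(x,x'):=\E[\sigma\ti(x)\sigma\ti(x')]=\kappa_0+\kappa_1\big(\one[a=a']+\one[b=b']\big)+\kappa_2\one[x=x'].
\]
The absolute constants $\kappa_0,\kappa_1,\kappa_2$ are the second moments of these parts. They are positive because the mean is nonzero, $\E_{v_b}\sigma(u_a+v_b)$ is nonconstant, and $\sigma(u_a+v_b)$ is not additive. Define the row, column and class sums
\[
R_{ac}=\sum_{j:a_j=a}\beta_{jc},\qquad R'_{bc}=\sum_{j:b_j=b}\beta_{jc},\qquad S_c=\sum_j\beta_{jc}.
\]
Let $\beta_{xc}$ mean $\beta_{jc}$ if $x=x_j$, and $0$ if $x$ is not a training input.

\begin{lemma}
\label{lma:lazy}
In the wide setting, with probability $1-o(1)$ over the initialization, $L_c(x;0)=\tO(p^{-1/2})$ and the following hold for every training set and all $t\le T$. The entries of $u$ and $v$ move by $\tO(t/(p^2N))$, and
\begin{align}
w\ti_c(t)&=w\ti_c(0)+\sum_j\beta_{jc}\,\sigma\ti(x_j)+\tO(t/N),\label{eq:w}\\
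L_c(x;t)&=L_c(x;0)+\kappa_0S_c+\kappa_1(R_{ac}+R'_{bc})+\kappa_2\beta_{xc}+\tO(tp^{-2}).\label{eq:logit}
\end{align}
\end{lemma}

\begin{proof}
With probability $1-o(1)$, all initial entries of $u,v$ are $\tO(1)$ and all those of $w$ are $\tO(\sqrt{N/p})$. By Bernstein's inequality, the empirical kernel $\widehat K(x,x')=N^{-1}\sum_i\sigma\ti(x)\sigma\ti(x')$ equals $K+\tO(N^{-1/2})$ entrywise. Given the first layer, $L_c(x;0)$ is a centered Gaussian of variance $\widehat K(x,x)/p$. This gives the first claim.

As long as the input weights have moved by at most $1$, \eqref{eq:flow} gives $|\dot w_c|=\tO(p^2)$. So $w$ remains $\tO(\sqrt{N/p})$, and
\[
|\dot u_a|,\ |\dot v_b|=\tO(p^{5/2}N^{-3/2})=\tO(1/(p^2N)).
\]
The movement therefore never reaches $1$ before time $T$. Integrating the equation for $w$ gives \eqref{eq:w}. Substituting into the logits gives
\[
L_c(x;t)=L_c(x;0)+\sum_j\widehat K(x,x_j)\beta_{jc}+\tO(tp^{-2}).
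\]
Replacing $\widehat K$ by $K$ costs $\tO(tp^2/\sqrt N)$, which proves \eqref{eq:logit}.
\end{proof}

This proves Theorem~\ref{thm:main}(a).

\subsection{The Vote}

\textbf{Expected value.} We first compute how an extracted neuron correlates with the neuron it came from.

\begin{lemma}
\label{lma:kernel}
For a neuron at initialization, put $\vartheta=2\pi k(a'-a)/p$ and $\vartheta'=2\pi k(b'-b)/p$. Then
\[
\E\big[h(a,b)\,\sigma(u_{a'}+v_{b'})\mid\nu=k\big]=\Gamma_{00}+\Gamma_{10}\cos\vartheta+\Gamma_{01}\cos\vartheta'+\Gamma_{11}\cos\vartheta\cos\vartheta'+O\Big(\frac{\log^2p}{p^2}\Big).
\]
The $\Gamma$'s are positive, depend only on $p$, and satisfy the bounds stated for the $\gamma$'s in Theorem~\ref{thm:vote}.
\end{lemma}

\begin{proof}
Let $r_u=2|\hat u(k)|/p$ and $r_v=2|\hat v(k)|/p$. Given $\nu=k$, the variable $pr_u^2/2$ is the maximum of $P$ standard exponentials, and $pr_v^2/2$ is an independent standard exponential. Split off the frequency-$k$ components:
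\[
u_{a'}+v_{b'}=G+d,\qquad d=r_u\cos(A+\vartheta)+r_v\cos(B+\vartheta').
\]
Condition also on $r_u$ and $r_v$. Then $A$, $B$ and $G$ are independent, and $A$ and $B$ are uniform. The law of $G$ is symmetric. By invariance under translations and dilations of $\Z_p$, it does not depend on $a'$, $b'$ or $k$.

The part of $G$ coming from $v$ is an independent Gaussian of variance $1/2-1/p$. The part coming from $u$ has variance at most $1/2$, since conditioning the other Fourier magnitudes to lie below a level reduces their second moments. So the density of $G$ and its first two derivatives are bounded by $C$. By Jensen's inequality, the density at zero is at least $c_0$.

The second derivative of $\psi(d)=\E_G\,\sigma(G+d)$ is this even density. Therefore
\[
\psi(d)=\psi(0)+\tfrac12d+\tfrac12\psi''(0)d^2+O(d^4),\qquad c_0\le\psi''(0)\le C .
\]
Almost surely $h=2\cdot\one[\cos A>0]\,\one[\cos B>0]$. Integrating over $A$ and $B$ gives $\E h=1/2$ and
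\[
\E[hd]=\frac{r_u\cos\vartheta+r_v\cos\vartheta'}{\pi},\qquad
\E[hd^2]=\frac{r_u^2+r_v^2}{4}+\frac{4r_ur_v}{\pi^2}\cos\vartheta\cos\vartheta' .
\]
Now average over $r_u$ and $r_v$. We obtain $\Gamma_{00}=O(1)$ and
\[
\Gamma_{10}=\frac{\E r_u}{2\pi},\qquad \Gamma_{01}=\frac{\E r_v}{2\pi},\qquad \Gamma_{11}=\frac2{\pi^2}\E[\psi''(0)r_ur_v].
\]
The claims follow from $\E r_u=\Theta(\sqrt{\log p/p})$, $\E r_v=\Theta(p^{-1/2})$ and $\E(r_u+r_v)^4=O(\log^2p/p^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
Every event used below depends only on the initialization.

\textbf{Input waves.} By Lemma~\ref{lma:lazy}, the standardized Fourier coefficients of $u$ and $v$ move by at most $\delta=1/(pN)$. For $\nu$ or some value of $h$ to change, one of two things must hold initially. Either two standardized magnitudes of $\hat u$ are within $2\delta$, or some standardized coefficient, multiplied by a $p$th root of unity, has real part in $[-\delta,\delta]$. This has probability $O(p^2\delta)=O(p/N)$.

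By Markov's inequality, with probability $1-o(1)$ at most $p^2$ neurons are affected. We may therefore use the initial $\nu\ti$ and $h\ti$ for all neurons, at a cost of $O(p^2/\sqrt N)$.

\textbf{Output phase.} By \eqref{eq:w},
\[
\hat w\ti(\nu\ti)=\sqrt N Z_i+\xi_i+\tO(p/N),\qquad \xi_i=\sum_{j,c'}\beta_{jc'}\,\sigma\ti(x_j)\,\ep(-\nu\ti c').
\]
The $Z_i$ are independent standard complex Gaussians, independent of the first layer. Also $\xi_i=\tO(p^2)$.

With probability $1-o(1)$, every $|Z_i|$ exceeds $1/N$. Truncated at this level, $1/|Z_i|$ has second moment $O(\log N)$ and mean $\sqrt\pi+O(1/N)$. The inequalities of Markov and Chebyshev then give, with probability $1-o(1)$,
\begin{equation}
\label{eq:Z}
\frac1N\sum_i\frac1{|Z_i|^2}=\tO(1),\qquad
\frac1N\sum_i\frac1{|Z_i|}=\sqrt\pi+\tO(N^{-1/2}),\qquad
\frac1N\sum_i\frac{\ph(Z_i)^2}{|Z_i|}=\tO(N^{-1/2}).
\end{equation}
For complex $Z\ne0$ and $y$,
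\begin{equation}
\label{eq:ph}
\ph(Z+y)=\ph(Z)+\frac{y-\ph(Z)^2\,\bar y}{2|Z|}+O\Big(\min\Big\{\frac{|y|^2}{|Z|^2},\frac{|y|}{|Z|}\Big\}\Big).
\end{equation}
This is Taylor's theorem when $|y|\le|Z|/2$ and is immediate otherwise. The extracted output weight is $\re[\ep(\nu c)\ph(\hat w(\nu))]$. We apply \eqref{eq:ph} with $y_i=(\xi_i+\tO(p/N))/\sqrt N$ and treat the three terms separately.

The first term contributes $N^{-1/2}$ times a sum of independent, bounded, centered variables. By Hoeffding's inequality, this is $O(\sqrt{\log p})$ for all $a,b,c$.

For the remainder, all $|y_i|$ are at most a deterministic $y_*=\tO(p^2/\sqrt N)$. The expectation of $\min\{y_*^2/|Z_i|^2,\,y_*/|Z_i|\}$ is $O(y_*^2\log(1/y_*))$. So the total remainder is bounded by a function of the initialization with mean $\tO(p^4/\sqrt N)=o(1)$. It is at most $1$ with probability $1-o(1)$.

\textbf{Linear term.} By \eqref{eq:Z}, the $\tO(p/N)$ part of $y_i$ contributes $o(1)$. The rest equals $\sum_{j,c'}\beta_{jc'}Q(x_j,c')$, where
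\[
Q(x',c')=\frac1N\sum_i\frac{h\ti(a,b)\,\sigma\ti(x')}{2|Z_i|}\,
\re\Big[\ep\big(\nu\ti(c-c')\big)-\ph(Z_i)^2\,\ep\big(\nu\ti(c+c')\big)\Big].
\]
Given the $Z_i$, the summands are independent and sub-Gaussian with norms $O(1/|Z_i|)$. Hoeffding's inequality, \eqref{eq:Z} and a union bound over the $p^6$ choices of $(a,b,c,x',c')$ give
\[
Q(x',c')=\frac{\sqrt\pi}{2}\,\E\Big[h(a,b)\,\sigma(u_{a'}+v_{b'})\cos\frac{2\pi\nu(c-c')}{p}\Big]+\tO(N^{-1/2}).
\]
This estimate is entrywise, so it can be summed against $\beta$ even though $\beta$ depends on the neurons.

Insert Lemma~\ref{lma:kernel}. Since $\sum_{j,c'}|\beta_{jc'}|\le2tn$, the errors total $O(tn\log^2p/p^2)$. Expand the products of cosines into sums. As $\nu$ is uniform on $\{1,\dots,P\}$,
\begin{equation}
\label{eq:orth}
\E\cos\frac{2\pi\nu m}{p}=\frac{p\,\one[m\equiv0]-1}{p-1}.
\end{equation}
The constant $-1/(p-1)$ disappears because $\sum_{c'}\beta_{jc'}=0$. The indicators select $c'=c+\lambda(a_j-a)+\mu(b_j-b)$. This gives \eqref{eq:vote} with
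\[
\gamma_{kl}=\frac{\sqrt\pi}{2}\cdot\frac{p}{p-1}\cdot\frac{\Gamma_{kl}}{2^{k+l}},\qquad k,l\in\{0,1\}.\qedhere
\]
\end{proof}

\subsection{Training Dynamics}
\label{apx:dynamics}

\textbf{Setup.} For random addition data, let $n_{ac}$ count the examples in row $a$ with label $c$, and let $n'_{bc}$ count those in column $b$. Each count has the law $\varpi$ of an independent sum
\[
\mathrm{Bernoulli}\big(\rho(1-\alpha)\big)+\mathrm{Binomial}\big(p-1,\ \rho\alpha/(p-1)\big).
\]
Its mean is $\rho$ and its variance is at most $1$. Uniformly in $p$ and $\alpha$, we have $\varpi_0\ge1-\rho$, $\varpi_1\ge\rho\varpi_0$ and $\sum_{l\ge m}\varpi_l\le1/m!$. For $0\le m\le p$, define
\begin{equation}
\label{eq:ode}
\dot g_m=\kappa_1(m-\rho f_m),\qquad f_m=\frac{e^{g_m}}{\sum_l\varpi_le^{g_l}},\qquad g_m(0)=0 .
\end{equation}
We also write $g(m)$ and $f(m)$. Note that $\sum_m\varpi_mf_m=1$, and hence $\sum_m\varpi_mg_m=0$ at all times.

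\begin{lemma}
\label{lma:ode}
For all $t\ge0$,
\[
\frac{c_0}{1+t}\le f_m\le C(1+m),\qquad g_{m+1}-g_m\ge c_0\min\Big\{t,\frac1{1+m}\Big\},\qquad |\dot f_m|+|\dot g_m|\le C(1+m)^2 .
\]
\end{lemma}

\begin{proof}
System \eqref{eq:ode} is the gradient flow in $L^2(\varpi)$ of $\kappa_1F$, where
\[
F(g)=\rho\log\sum_m\varpi_me^{g_m}-\sum_m\varpi_m\,m\,g_m=-\sum_m\varpi_m\,m\log f_m .
\]
Since $F$ is convex, the gradient norm $\|m-\rho f\|_{L^2(\varpi)}$ does not increase. So $\|f\|_{L^2(\varpi)}\le C$, and Cauchy--Schwarz gives
\[
\tfrac{d}{dt}\log f_m=\kappa_1(m-\rho f_m)+O(1).
\]
The upper bound on $f_m$ and the derivative bounds follow.

The gap $d=g_{m+1}-g_m$ satisfies $\dot d=\kappa_1(1-\rho f_m(e^d-1))$. This is at least $\kappa_1/2$ whenever $d\le c_0/(1+m)$, which gives the second claim. In particular $f_m$ increases with $m$.

We have $F\le F(0)=0$. With the upper bound on $f_m$, this gives $\varpi_1\log f_1\ge-C$. Hence $f_m\ge c_0$ for all $m\ge1$. Finally,
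\[
0=\sum_m\varpi_mg_m=g_0+\sum_{m\ge1}\varpi_m\log\frac{f_m}{f_0}=g_0-(1-\varpi_0)\log f_0+O(1).
\]
So $J=\exp(-g_0/(1-\varpi_0))$ is within constant factors of $1/f_0$. Its derivative is $\kappa_1\rho f_0J/(1-\varpi_0)\le C$. Thus $f_0\ge c_0/(1+t)$.
\end{proof}

\begin{lemma}
\label{lma:data}
With probability $1-o(1)$, all counts are at most $\log p$, and the following hold for all $t\le T$, all $a,b,c,s$ and all $\lambda\in\{-1,0,1\}$:
\begin{gather}
\frac1p\sum_{c'}f(n_{ac'})f(n'_{bc'})=1+\tO(p^{-1/2}),\qquad \frac1p\sum_{c'}(1+n_{ac'})^3\le C,\label{eq:d1}\\
\frac1p\sum_{j:a_j=a}f(n'_{b_jc})=\rho+\tO(p^{-1/2}),\label{eq:d2}\\
\frac1p\sum_{a'}G(n_{a',\lambda a'+s})=\sum_m\varpi_mG(m)+\tO(p^{-1/2}).\label{eq:d3}
\end{gather}
Here $G(m)$ is any of $f_m$, $g_m$, $m$ and $(1+m)^2$. The same statements hold with rows and columns exchanged.
\end{lemma}

\begin{proof}
A count exceeds $\log p$ with probability $p^{-\omega(1)}$. We may therefore truncate all counts there, which makes every summand polylogarithmic in $p$.

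Fix $t$ and the indices. The sums in \eqref{eq:d1} depend on at most $2p$ independent cells, and changing one cell changes at most two summands. The sum in \eqref{eq:d2} has one independent contribution from each column, and the sum in \eqref{eq:d3} has one from each row. By McDiarmid's inequality, each average is within $\tO(p^{-1/2})$ of its mean, except with probability $p^{-\omega(1)}$.

The mean in \eqref{eq:d3} and the mean of the second average in \eqref{eq:d1} are given by $\varpi$. For the other two, the cell $(a,b)$ is the only source of dependence between the factors of a summand. Unless $c=a+b$, that cell carries label $c$ with probability $O(1/p)$. The exceptional case occurs in one summand. So these means are $1+\tO(1/p)$ and $\rho+\tO(1/p)$.

Take a union bound over the indices and over a time grid of spacing $1/p$. The derivative bounds in Lemma~\ref{lma:ode} cover the intermediate times.
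\end{proof}

\begin{lemma}
\label{lma:track}
On the events of Lemmas~\ref{lma:lazy} and~\ref{lma:data}, for all $t\le T$,
\begin{align*}
\kappa_1R_{ac}&=g(n_{ac})+\tO(tp^{-1/2}),& \kappa_1R'_{bc}&=g(n'_{bc})+\tO(tp^{-1/2}),\\
S_c&=\tO(p^{-1/2}),& \beta_{jc}&=t\,\one[c=y_j]+\tO(t/p).
\end{align*}
\end{lemma}

\begin{proof}
Put $\Delta_{ac}=\kappa_1R_{ac}-g(n_{ac})$ and $\ell_{ac}=1+n_{ac}$. Define $\Delta'_{bc}$ and $\ell'_{bc}$ likewise. Let $X(t)$ be the largest value of $|\Delta|/\ell$ or $|\Delta'|/\ell'$ up to time $t$. Let $Y(t)$ be the largest value of $|S_c|$ up to time $t$. We work until the first time that
\[
X+Y+\max_{j,c}\big|\beta_{jc}-t\,\one[c=y_j]\big|
\]
reaches $p^{-1/4}$, and show that this does not happen by time $T$.

\textbf{Softmax.} For $x_j=(a,b)$, define probability vectors
\[
\bar q_{jc}\propto f(n_{ac})f(n'_{bc}),\qquad \tilde q_{jc}\propto\bar q_{jc}\,e^{\kappa_0S_c}.
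\]
By \eqref{eq:d1}, the normalizer of $\bar q_j$ is $p(1+\tO(p^{-1/2}))$. Lemma~\ref{lma:ode} then gives
\begin{equation}
\label{eq:qbar}
\frac{c_0}{pT^2}\le\bar q_{jc}\le\frac{C\ell_{ac}\ell'_{bc}}{p},\qquad \tilde q_{jc}=\bar q_{jc}(1+O(Y)).
\end{equation}
By \eqref{eq:logit},
\[
L_c(x_j)=g(n_{ac})+g(n'_{bc})+\kappa_0S_c+\Delta_{ac}+\Delta'_{bc}+\kappa_2\beta_{jc}+\tO(p^{-1/2}).
\]
Hence $q_{jc}\le Ce^{\kappa_2T}\bar q_{jc}=\tO(1/p)$. Integrating gives the claim about $\beta$.

Now use that claim in the last display. For a large enough deterministic $\eta=\tO(p^{-1/2})$,
\begin{equation}
\label{eq:q}
q_{jc}=\tilde q_{jc}\,e^{\Delta_{ac}+\Delta'_{bc}}\big(1+O(X+\eta)\big)+\tO(1/p)\,\one[c=y_j].
\end{equation}
To check the normalizer, note that the term $\kappa_2t\,\one[c=y_j]$ changes it by a relative amount $\tO(1/p)$. The $\Delta$ terms change it by a relative amount at most
\[
\frac{CX}{p}\sum_{c}\ell_{ac}\ell'_{bc}(\ell_{ac}+\ell'_{bc})\le CX,
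\]
by \eqref{eq:d1} and H\"older's inequality.

\textbf{Rows and columns.} We have $\dot R_{ac}=n_{ac}-\sum_{j:a_j=a}q_{jc}$. Sum \eqref{eq:q} over row $a$, keeping the factor $e^{\Delta_{ac}}$ exact. By \eqref{eq:d2}, \eqref{eq:qbar} and the bound $p^{-1}\sum_b(\ell'_{bc})^2\le C$ from \eqref{eq:d3},
\[
\dot\Delta_{ac}=-\kappa_1\rho f(n_{ac})\big(e^{\Delta_{ac}}-1\big)+O\big(\ell_{ac}(X+Y+\eta)\big).
\]
The first term has the sign opposite to $\Delta_{ac}$. The same calculation applies to columns, so
\begin{equation}
\label{eq:X}
X(t)\le C\int_0^t(X+Y+\eta)\,dt' .
\end{equation}

\textbf{Classes.} By \eqref{eq:d2} and \eqref{eq:d3}, both $\sum_an_{ac}$ and $\sum_j\bar q_{jc}$ equal $\rho p+O(p\eta)$. In particular $n\ge\rho p^2/2$. Summing \eqref{eq:q} over all examples, with the same moment bounds, gives
\[
\dot S_c=-\sum_j(\tilde q_{jc}-\bar q_{jc})+O\big(p(X+\eta)\big).
\]
Suppose that $c$ maximizes $S_c$. Since $\sum_{c'}S_{c'}=0$, \eqref{eq:qbar} gives
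\[
\tilde q_{jc}-\bar q_{jc}
=\bar q_{jc}\,\frac{\sum_{c'}\bar q_{jc'}(e^{\kappa_0S_c}-e^{\kappa_0S_{c'}})}{\sum_{c'}\bar q_{jc'}e^{\kappa_0S_{c'}}}
\ge\frac{c_0}{p^2T^4}\sum_{c'}(S_c-S_{c'})=\frac{c_0S_c}{pT^4}.
\]
Thus $\dot S_c\le-c_0pT^{-4}S_c+Cp(X+\eta)$ at a maximizer. The mirror inequality holds at a minimizer. Since $S(0)=0$ and $X$ is nondecreasing, it follows that $Y\le CT^4(X+\eta)$.

Insert this into \eqref{eq:X}. Gr\"onwall's inequality gives $X+\eta\le\eta e^{CT^5}=\tO(p^{-1/2})$. Hence $Y=\tO(p^{-1/2})$, and \eqref{eq:X} improves the first bound to $X=\tO(tp^{-1/2})$. The threshold $p^{-1/4}$ is never reached, and the lemma follows because $\ell,\ell'=\tO(1)$.
\end{proof}

\subsection{Accuracy}

We now prove parts (b)--(d) of Theorem~\ref{thm:main}. Lemmas~\ref{lma:lazy} and~\ref{lma:track} give, for $x=(a,b)$,
\begin{equation}
\label{eq:final}
L_c(x;t)=L_c(x;0)+\kappa_0S_c+g(n_{ac})+g(n'_{bc})+\kappa_2t\,\one[(x,c)\text{ is a training example}]+\tO(tp^{-1/2}).
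\end{equation}
The first two terms are $\tO(p^{-1/2})$.

\textbf{Extraction.} We bound each vote in \eqref{eq:vote}. First, $V_{00}(s)=S_s=o(1)$. Next, for $\lambda=\pm1$,
\[
V_{\lambda0}(s)=\sum_aR_{a,\lambda a+s}=\tO(\sqrt p),
\]
by Lemma~\ref{lma:track}, \eqref{eq:d3} and $\sum_m\varpi_mg_m=0$. The same holds for $V_{0\mu}$. Finally, for $\lambda,\mu=\pm1$,
\[
V_{\lambda\mu}(s)=t\,\#\{j:y_j=\lambda a_j+\mu b_j+s\}+\tO(p).
\]
A rule other than $a+b$ agrees with addition on at most $p$ inputs, so its count has mean $O(p)$. The count for $a+b$ has mean at least $\rho\theta p^2$. By Bernstein's inequality, with probability $1-o(1)$ the former counts are all $O(p)$ and the latter is at least $\rho\theta p^2/2$.

Every term of \eqref{eq:vote} other than $\gamma_{11}V_{11}(0)$ is therefore $\tO(1)$. For all inputs and all $c\ne a+b$,
\[
\widetilde L_{a+b}(a,b)-\widetilde L_c(a,b)\ge c_0\,t\theta p-\tO(1).
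\]
This is positive when $t\theta p\ge p^\varepsilon$, which proves (d).

\textbf{Memorization.} By Lemma~\ref{lma:ode}, any two values $g_m$ with $m\le\log p$ differ by at most $\log(CT\log p)=o(T)$. So \eqref{eq:final} gives every training example a margin of $(\kappa_2-o(1))T$ or more at time $T$.

\textbf{Clean validation data.} Suppose $\alpha=0$ and $(a,b)$ is a validation input. Both counts of the class $a+b$ are zero. With probability $1-o(1)$ every row contains an example, so some class $c$ has $n_{ac}=1$. Its logit exceeds that of $a+b$ by at least $c_0\min\{t,1\}-\tO(p^{-1/2})$. This is positive for $t\ge p^{-1/3}$.

\textbf{General validation data.} It suffices to work along a subsequence on which $\alpha$ converges to some $\alpha_*$. Fix an even integer $m$. Draw $m$ independent uniform inputs $x_k=(a_k,b_k)$, condition on all being validation inputs, and put $c_k=a_k+b_k$. If both $x_k$ and $x_l$ are classified correctly and $c_k\neq c_l$, then
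\begin{equation}
\label{eq:swap}
L_{c_k}(x_k)+L_{c_l}(x_l)-L_{c_l}(x_k)-L_{c_k}(x_l)>0 .
\end{equation}
The class sums $S_c$ cancel in this expression.

With probability $1-o(1)$, the $m^2$ sums $a_k+b_l$ are distinct. Given the first layer, the initial logits are Gaussian, independent across classes, with covariance $\widehat K/p$. So the array $\sqrt p\,L_{c_l}(x_k;0)$ converges in law to $G_l+G_{kl}$. Here all the $G$'s are independent centered Gaussians, and each $G_{kl}$ has variance $2\kappa_1+\kappa_2$. The $G_l$ also cancel in \eqref{eq:swap}.

The $2m^2$ counts $n_{a_kc_l}$ and $n'_{b_kc_l}$ are asymptotically independent of each other and of this array. Indeed, their contributions from correct labels come from distinct cells, and their contributions from wrong labels have independent Poisson limits. For $k=l$ the limit law is $\mathrm{Poisson}(\rho\alpha_*)$. For $k\ne l$, an independent $\mathrm{Bernoulli}(\rho(1-\alpha_*))$ is added.

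Call an index $k$ \emph{light} if $G_{kk}<M'$ and its two diagonal counts are less than $M$. Call a pair $\{k,l\}$ \emph{heavy} if $G_{kl},G_{lk}>M'$ and its four off-diagonal counts are at least $M$. Given $\delta>0$, choose $M$ and $M'$ so that an index is light with probability at least $1-\delta$ and a pair is heavy with some probability $\delta_1>0$. If $\alpha_*=0$, take $M=1$. Otherwise any large $M$ works.

A heavy pair of light indices violates \eqref{eq:swap} at every $t\le T$. Its initial logits contribute a negative amount. By Lemma~\ref{lma:ode}, its $g$ terms contribute at most $-c_0\min\{t,1/M\}$, which dominates the error in \eqref{eq:final}. Hence the probability that all $m$ inputs are correct at a common time has limit superior at most
\[
2^m\delta^{m/2}+(1-\delta_1)^{\binom{m/2}{2}}.
\]
For large $m$, this is at most $(3\sqrt\delta)^m$.

On the other hand, suppose that at some time the correctly classified validation inputs form a fraction at least $\zeta$ of the whole table. Given the run, $m$ uniform inputs all lie in this set with probability at least $\zeta^m$. So the probability of such a run has limit superior at most $(3\sqrt\delta/\zeta)^m$. Take $3\sqrt\delta<\zeta$ and let $m\to\infty$. This proves (c), since the validation set has $(1-\rho+o(1))p^2$ elements with probability $1-o(1)$.

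\textbf{Early training accuracy.} Repeat the argument with $m$ uniformly random training examples, taking the $c_k$ to be their labels. Their rows, columns and labels are distinct with probability $1-o(1)$. For $t\le p^{-2/3}$, training changes the left side of \eqref{eq:swap} by $\tO(t)=o(p^{-1/2})$. Define light and heavy using only the Gaussian conditions. The same bound follows, which completes the proof of (b). \qed

\section{The Copy Task}

We prove Theorem~\ref{thm:copy}. Index both the examples and the classes by tokens.

\textbf{Dynamics.} On the training set, $K(x_j,x_l)=\kappa_0+\kappa\one[j=l]$, where $\kappa=2\kappa_1+\kappa_2$. With this kernel and zero initial logits, the residual equation has the exact solution
\[
\bar\beta_{jc}=\tau(t)\big(\one[c=j]-1/p\big),\qquad \dot\tau=\frac{p}{e^{\kappa\tau}+p-1},\qquad \tau(0)=0 .
\]
In particular $\tau(T)=(1-o(1))T$. The corresponding softmax probabilities satisfy $\sum_j\bar q_{jc}=1$ and $\bar q_{jc}=\tO(1/p)$.

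Let $X=\max_c\sum_j|\beta_{jc}-\bar\beta_{jc}|$. By Lemma~\ref{lma:lazy}, the true training logits differ from those of this solution by at most $X+\eta$, where $\eta=\tO(p^{-1/2})$. While $X+\eta\le1$,
\[
|q_{jc}-\bar q_{jc}|\le C\,\bar q_{jc}\,(X+\eta).
\]
Summing over $j$ and applying Gr\"onwall's inequality gives $X+\eta\le\eta e^{CT}$. Integrating the same bound entrywise then gives $\beta_{jc}-\bar\beta_{jc}=\tO(p^{-3/2})$. Every training margin at time $T$ is $\kappa\tau(T)+o(1)>0$.

\textbf{Correctness.} Fix a numbering $\iota$. In it the examples are $(a,a)\mapsto2a$. The votes of $\bar\beta$ are
\[
\overline V_{\lambda\mu}(s)=\tau\big(\#\{a:(2-\lambda-\mu)a=s\}-1\big).
\]
For $p\ge5$ these vanish unless $\lambda=\mu=1$, in which case they equal $\tau(p\,\one[s=0]-1)$. The true votes differ from them by $\tO(p^{-1/2})$.

The initialization law does not depend on the numbering, so Theorem~\ref{thm:vote} applies. With probability $1-o(1)$, uniformly in $\iota$,
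\[
\widetilde L_c(a,b)=\gamma_{11}\,p\,\tau(T)\,\one[c=a+b]+O(\sqrt{\log p}).
\]
Since $\gamma_{11}p\,\tau(T)\ge c_0T\sqrt{\log p}$, the extracted model computes $\circ_\iota$ everywhere. By Markov's inequality, with probability $1-o(1)$ the fraction of numberings for which this fails is $o(1)$.

Two numberings give the same operation exactly when $\varphi=\iota'\circ\iota^{-1}$ preserves midpoints. This forces $\varphi(x+1)-2\varphi(x)+\varphi(x-1)=0$, so $\varphi$ is affine. Conversely, every affine bijection preserves midpoints. Each operation thus arises from exactly $p(p-1)$ numberings, which proves (a).

\textbf{No generalization.} Let $s\ne s'$. Renamings that fix $s$ and $s'$ preserve the training set and act transitively on the other $p-2$ tokens. So each of those tokens is predicted on $(s,s')$ with probability at most $1/(p-2)$. The token $s\circ_\iota s'$ is one of them, which proves (b). \qed

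\section{Narrow Networks}

We prove Theorem~\ref{thm:narrow}. When the output layer is zero, the softmax is uniform and the input gradient vanishes. After one step, up to a common positive factor,
\[
w_c=\sum_j\big(\one[y_j=c]-1/p\big)\,\sigma(u_{a_j}+v_{b_j}).
\]
Given the data, the neurons are independent and identically distributed. Below, $U$ denotes a centered Gaussian of variance $1/2$.

\subsection{Phase Relation}

Selecting the dominant frequency inflates $\hat u(\nu)$. The next lemma shows that it does not inflate the Fourier coefficient of a function of $u$ with no linear part.

\begin{lemma}
\label{lma:nonlinear}
If $\omega:\mathbb R\to\mathbb R$ is $2$-Lipschitz and $\E\,\omega'(U)=0$, then
\[
\E\Big|\sum_a\omega(u_a)\,\ep(-\nu a)\Big|^2\le Cp .
\]
\end{lemma}

\begin{proof}
Fix $k$. The function $F_k(u)=\sum_a\omega(u_a)\ep(-ka)$ is $2\sqrt p$-Lipschitz. Let $d$ be the orthogonal projection of $u$ onto the frequencies $\pm k$, so that $\|d\|^2$ is a standard exponential. Let $d'$ be an independent copy of $d$. Then $u'=u-d+d'$ has the law of $u$ and is independent of $d$. Moreover,
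\[
|F_k(u)-F_k(u'+d)|\le2\sqrt p\,\|d'\|.
\]
The function $s\mapsto\E\,\omega(U+s)$ has derivative zero at $0$ and bounded second derivative. Since $\sum_a\ep(-ka)=0$, the conditional mean of $F_k(u'+d)$ given $d$ is $O(\|d\|^2)$. Gaussian concentration now gives
\[
\E\big[|F_k(u)|^4\mid d\big]^{1/2}\le C\big(p+\|d\|^4\big).
\]
Also $\Pr(\nu=k\mid d)=(1-e^{-\|d\|^2})^{P-1}$, and the square root of this has mean $2/(P+1)$. By the conditional Cauchy--Schwarz inequality,
\[
\E\big[|F_k(u)|^2\,\one[\nu=k]\big]\le C\Big(\frac{2p}{P+1}+\E\|d\|^4\Big)\le C .
\]
Summing over $k$ proves the lemma.
\end{proof}

\textbf{Averaging over the data.} For $k\ne0$, we have $\hat w(k)=\sum_{a,b}Y_{ab}\,\sigma(u_a+v_b)$. Here $Y_{ab}=\ep(-ky_j)$ if $(a,b)=x_j$, and $Y_{ab}=0$ otherwise. With $\rho_p=\lfloor\rho p\rfloor/p$,
\[
\E Y_{ab}=\rho_p\theta\,\ep(-k(a+b)).
\]
The label corruptions are independent given the split. The split samples without replacement, independently in each class. Hence $\sum t_{ab}Y_{ab}$ has variance at most $C\sum|t_{ab}|^2$ for any fixed coefficients $t_{ab}$. The data are independent of $(u,v)$, and therefore of $\nu$. It follows that
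\begin{equation}
\label{eq:avg}
\hat w(\nu)=\rho_p\theta\sum_{a,b}\sigma(u_a+v_b)\,\ep(-\nu(a+b))+O_{L^2}(p).
\end{equation}

\textbf{Leading term.} Let $H(s)=\E\,\sigma(U+s)$ and $\chi(s)=H'(s)=\Phi(\sqrt2\,s)$, where $\Phi$ is the standard normal distribution function. Define $\omega$ by
\[
\sigma(s+s')=H(s)+H(s')-\E H(U)+s\big(\chi(s')-\tfrac12\big)+\omega(s,s').
\]
Then $\E\,\omega(s,U)=0$ for every $s$. For every $s'$, the function $\omega(\cdot,s')$ satisfies the hypotheses of Lemma~\ref{lma:nonlinear}.

The first three terms contribute nothing to \eqref{eq:avg}. For the last term, the columns are independent and centered given $u$. So
\[
\E\Big|\sum_{a,b}\omega(u_a,v_b)\,\ep(-\nu(a+b))\Big|^2=p\,\E\Big|\sum_a\omega(u_a,v_0)\,\ep(-\nu a)\Big|^2\le Cp^2 .
\]
Writing $\hat\chi(k)=\sum_b\chi(v_b)\ep(-kb)$, we conclude that
\begin{equation}
\label{eq:conv}
\hat w(\nu)=\rho_p\theta\,\hat u(\nu)\,\hat\chi(\nu)+O_{L^2}(p).
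\end{equation}

\textbf{Limit law.} The frequency $\nu$ is independent of $v$. Since $p$ is prime, the law of $(\hat v(k),\hat\chi(k))$ does not depend on $k\ne0$. By the Lindeberg central limit theorem, this pair, once standardized, converges to a circular complex Gaussian pair $(Z_1,Z_2)$. Its correlation is that of $G$ and $\Phi(G)$ for a standard normal $G$, namely
\[
\frac{1/(2\sqrt\pi)}{\sqrt{1/12}}=\sqrt{\frac3\pi}.
\]
Meanwhile $|\hat u(\nu)|/\sqrt p\to\infty$ in probability. The leading term of \eqref{eq:conv} therefore dominates, and
\begin{equation}
\label{eq:phase}
\E\big|\ph(\hat w(\nu))-\ph(\hat u(\nu))\ph(\hat\chi(\nu))\big|\to0 .
\end{equation}
Thus $\phi_\out-\phi_a-\phi_b$ differs from $\epsilon_p=\arg\big(\hat v(\nu)\overline{\hat\chi(\nu)}\big)$ by $o(1)$ in probability. This proves (a).

\subsection{Accuracy}

\textbf{Extracted model.} Given the data, consider the mean contribution of one neuron to the extracted logit of class $c$ at input $(a,b)$, omitting the factor $N^{-1/2}$. By \eqref{eq:phase} and Markov's inequality, replacing $\phi_\out$ by $\phi_a+\phi_b+\epsilon_p$ changes this mean by $o(1)$. This holds uniformly in $a,b,c$, with probability $1-o(1)$.

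Given $\nu=k$, the angle $A$ is uniform and independent of $v$. Put $\Delta=2\pi k(c-a-b)/p$. Integrating over $A$, the modified mean is
\[
\frac2\pi\,\E\big[\one[\cos B>0]\cos(B+\Delta-\epsilon_p)\big].
\]
The pair $(\phi_b,\epsilon_p)$ has a law independent of $k$. It converges to a uniform angle and an independent copy of $\epsilon=\arg(Z_1\overline{Z_2})$. The variable $\epsilon$ is symmetric. Also $\E\cos\epsilon>0$, because $Z_2$ is a positive multiple of $Z_1$ plus independent circular Gaussian noise. So the last display equals
\[
\frac2{\pi^2}\,\E[\cos\epsilon]\cos\Delta+o(1).
\]
The error is uniform, since the shifts range over a compact set and the limiting law of $\phi_b$ has no atoms. This is the expectation computed by \citet{swaroop2026} for the idealized Sq$\to$Cos neuron, multiplied by $\E\cos\epsilon$.

By \eqref{eq:orth}, the mean for the correct class exceeds every other mean by an absolute positive constant. The contributions lie in $[-2,2]$. Hoeffding's inequality and a union bound over the $p^3$ triples prove (b).

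\textbf{Real model.} Let $\alpha=0$, and condition on the split. Every class has exactly $n/p$ examples, so $\E w_c=0$. Each partial derivative of $w_c$ with respect to $(u,v)$ has absolute value at most $1$, because a label occurs at most once in each row and column. By Gaussian concentration, $w_c$ is sub-Gaussian with norm $O(\sqrt p)$. Hence $w_c\,\sigma(z(x))$ is sub-exponential with norm $O(\sqrt p)$.

For $x=(a,b)$, its mean is $\sum_jK(x,x_j)(\one[y_j=c]-1/p)$. Up to a term independent of $c$, this equals
\[
\kappa_1(n_{ac}+n'_{bc})+\kappa_2\,\one[x\text{ is a training input and }c=a+b].
\]
At a training input, the correct class scores $2\kappa_1+\kappa_2$ and every other class scores at most $2\kappa_1$. At a validation input, the correct class scores $0$. Some other class scores at least $\kappa_1$, since with probability $1-o(1)$ every row contains an example.

For $N\ge Cp\log p$, Bernstein's inequality puts all $p^3$ averages over neurons within $\min\{\kappa_1,\kappa_2\}/3$ of their means, with probability $1-o(1)$. This proves (c). \qed

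\end{document}
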